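# Learning Exponential Similarities for Spectral Clustering: Beating Chance Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In supervised spectral learning, one is given a clustered data set and looks for feature weights under which spectral clustering reproduces the clustering. Meilă and Shortreed choose the weights by locally optimizing a combination of the *gap* and the *eigengap*. We prove that, unless P = NP, no efficient choice of weights can be guaranteed to beat chance on the training set, even when nearly perfect weights exist.

The result holds for Laplace and Gaussian similarities with one weight per attribute, and for any fixed number of clusters $K$ that is a power of two. Attributes take three values, and data points may repeat. For every fixed $\varepsilon>0$ it is NP-hard to distinguish two cases. In the first, some weights give gap at most $\varepsilon$ and eigengap at least $1-\varepsilon$. In the second, all weights with a non-zero eigengap make the $K$ leading eigenvectors exactly independent of the target, so that spectral clustering has error exactly $1-1/K$.

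The hard data sets have sparse attributes. For bounded, well spread attributes, we show that a lower bound on the eigengap bounds the $\ell_1$ norm of the weights, which yields a quasi-polynomial approximation algorithm.

**Keywords:** Spectral Clustering, Similarity Learning, Normalized Cut, Eigengap, Hardness of Approximation

## 1. Introduction

The output of spectral clustering depends on the similarity function, and several methods learn this function from clustered examples. Meilă and Shortreed (2006) ask that the target clustering have a small gap and that the similarity matrix have a large eigengap. Their stability theorem shows that such weights make the target essentially the only good clustering. The objective is not convex and is minimized by gradient descent. In their experiments, local minima cause little trouble.

This paper asks how much a better optimizer could guarantee. Suppose that some weights make the eigengap almost 1 and the normalized cut of the target almost 0. Clustering with these weights is easy. One might hope to find weights that are nearly as good, or at least weights whose eigenvectors carry some information about the target.

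We show that even the second goal is NP-hard. Hardness results for classifiers usually leave room for a small advantage over guessing, but here the advantage is exactly zero. The result concerns the eigenvectors themselves, so replacing the learning criterion does not avoid it.

Section 2 fixes notation, and section 3 describes the learning problem and earlier work. The results are stated in section 4, the hard data sets are built in section 5, and section 6 concludes. The proofs follow the conclusions.

## 2. Notation and Background

### 2.1 The Random Walk

Let $S$ be a symmetric similarity matrix on a set $V$ of $n$ points. The *volume* of point $i$ is $D_i=\sum_jS_{ij}$. The random walk $P=D^{-1}S$ has stationary distribution $\pi_i\propto D_i$. All our matrices $S$ are positive semidefinite with positive entries. Hence $P$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, with eigenvectors $v^1,\dots,v^n$. The *eigengap* is $\Delta_K=\lambda_K-\lambda_{K+1}$.

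For a function $g$ on $V$ and independent uniform points $y,y'$, define

$$\mathcal S(g)=\mathbb E\,S(y,y')g(y)g(y'),\qquad \mathcal D(g)=\mathbb E\,S(y,y')g(y)^2,$$

$$\mathcal E(g)=\mathcal D(g)-\mathcal S(g)=\tfrac12\,\mathbb E\,S(y,y')\big(g(y)-g(y')\big)^2 .$$

The $\lambda_k$ are the eigenvalues of the form $\mathcal S$ relative to $\mathcal D$.

### 2.2 Normalized Cut, Gap and Error

For a clustering $\mathcal C=\{C_1,\dots,C_K\}$, let $P_{C_kC_k}$ be the probability that the stationary walk stays in $C_k$ for one step, given that it starts there. Then

$$\mathit{MNCut}(\mathcal C)=K-\sum_{k=1}^KP_{C_kC_k},\qquad \mathit{gap}(\mathcal C)=\mathit{MNCut}(\mathcal C)-K+\sum_{k=1}^K\lambda_k .$$

In our setting $0\le \mathit{gap}\le \mathit{MNCut}\le K-1$.

When $\Delta_K>0$, a *rounding* is any partition into at most $K$ parts that keeps together points with equal volumes and equal entries in $v^1,\dots,v^K$. This covers thresholding and K-means, with or without row normalization, provided that ties are broken consistently. The *error* of a rounding is the fraction of misclassified points under the best matching of its parts to the target clusters. It never exceeds $1-1/K$.

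## 3. The Learning Problem

### 3.1 Problem Set-Up

Each point has an attribute vector $y_i\in\mathbb R^F$, and different points may have the same vector. The pairwise features and the similarities are

$$x_{ij,f}=|y_{if}-y_{jf}|^p,\qquad S_{ij}=e^{-\theta^Tx_{ij}},\qquad \theta\in[0,\infty)^F .$$

The case $p=1$ is the Laplace similarity, which Meilă and Shortreed use for the Wine and Dermatology data. The case $p=2$ is the Gaussian similarity. A *training set* consists of the points and a target clustering $\mathcal C^*$. The regularized criterion, with parameter $\alpha\ge0$, is

$$J_\alpha(\theta)=\mathit{gap}_\theta(\mathcal C^*)-\alpha\Delta_K(\theta)^2 .$$

We will use Cartesian products of data sets with disjoint sets of attributes. For every $\theta$, the forms $\mathcal S$ and $\mathcal D$ of a product are the tensor products of those of its factors. Its eigenvalues are therefore products of theirs.

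### 3.2 Previous Work

The learning problem is due to Meilă and Shi (2001). Bach and Jordan (2006) and Cour et al. (2005) use criteria that compare eigenvectors with cluster indicators. Lajugie et al. (2013) obtain a convex large-margin problem when the similarity is linear in the parameters, and note that convexity is lost for the Gaussian similarity.

Minimizing the normalized cut of a *fixed* matrix is NP-hard (Shi and Malik, 2000). That result does not apply here, since the learner is given the clustering. Charikar et al. (2000) prove hardness for combinatorial feature selection, where the number of selected features is optimized. Balcan and Sharma (2021) give learning guarantees for graph parameters in semi-supervised learning, and Sharma (2026) studies the computational complexity of tuning algorithms from examples. We know of no published inapproximability result for the problem of section 3.1.

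The closest results in form concern halfspaces. There it is NP-hard to reach accuracy $1/2+\varepsilon$ when accuracy $1-\varepsilon$ is possible (Feldman et al., 2009; Guruswami and Raghavendra, 2009).

Our construction borrows two ideas. Amplification by parities followed by repetition comes from the polarization lemma of Sahai and Vadhan (2003). Guattery and Miller (1998) used even and odd eigenvectors of symmetric graphs to make spectral bisection fail. The new step is an inequality that controls the symmetry of the leading eigenvectors for all weights at once.

## 4. The lower bound

### 4.1 Ideal Weights and Blind Weights

We call $\theta$ *$\varepsilon$-ideal* if $\mathit{MNCut}_\theta(\mathcal C^*)\le\varepsilon$, $\Delta_K(\theta)\ge1-\varepsilon$, and $\pi$ is within $\varepsilon$ of uniform in total variation.

Such weights solve the learning problem. For example, let $K=2$ and $\varepsilon\le1/2$, and let the clusters have equal volumes and labels $t=\pm1$. In $L^2(\pi)$, the unit vector $v^2$ satisfies $\langle t,v^2\rangle^2\ge1-\mathit{gap}/\Delta_2\ge1-2\varepsilon$. With the right sign, $\|t-v^2\|^2\le4\varepsilon$, so thresholding $v^2$ at zero has error at most $5\varepsilon$.

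We call $\theta$ *$m$-blind* if there is a group of permutations of $V$ that preserves all the features $x_{ij}$, permutes the target clusters transitively, and fixes every eigenvector with eigenvalue greater than $\lambda_{m+1}$. The joint distribution of these eigenvectors is then the same in every target cluster.

**Theorem 1** *Fix $p\in\{1,2\}$, a power of two $K\ge2$, an integer $m\ge K$, and $\varepsilon\in(0,1/2)$. For training sets with attributes in $\{-1,0,1\}$ and $K$ target clusters of equal size, it is NP-hard to distinguish between the following cases.*

*(Yes) Some $\theta$ is $\varepsilon$-ideal.*

*(No) Every $\theta$ is $m$-blind and has $\mathit{MNCut}_\theta(\mathcal C^*)\ge K-1-\varepsilon$.*

**Corollary 2** *Fix $p,K,\varepsilon$ as above and $\alpha\ge0$. Unless P = NP, no polynomial time algorithm can return, on every Yes instance, a rational $\theta$ with at least one of these properties:*

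*(a) $\Delta_K>0$ and some rounding has error below $1-1/K$;*

*(b) $\mathit{gap}_\theta(\mathcal C^*)<(K-1)\Delta_K$;*

*(c) $J_\alpha(\theta)<\min\{0,\,K-1-\alpha\}$;*

*(d) $\mathit{MNCut}_\theta(\mathcal C^*)<K-1-\varepsilon$.*

Part (a) is the strongest possible bound on the error. Part (b) says that the gap-eigengap ratio cannot efficiently be brought below $K-1$, even when its minimum is nearly 0. The stability theorem needs this ratio to be small.

Part (c) is tight for $\alpha\le K-1$. We always have $J_\alpha\ge-\alpha$ and $J_\alpha(0)=0$, while ideal weights give $J_\alpha\le-\alpha+(1+2\alpha)\varepsilon$. So in this range no efficient algorithm has a better additive guarantee than the one that returns $\theta=0$.

### 4.2 Where the Lower Bound Stops

In our hard instances, each attribute is zero on almost all points. Some degeneracy of this kind is needed. Call a data set *$\rho$-spread* if, for every attribute $f$ and every partition into at most $K$ parts, the sum of $x_{ij,f}$ over ordered pairs in the same part is at least $\rho n^2$. For $K=2$, this holds with $\rho=\rho_0^2/2$ when every attribute takes each of the values $-1,0,1$ on at least a fraction $\rho_0$ of the points.

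**Proposition 3** *Let the attributes lie in $[-1,1]$, let the data be $\rho$-spread, and suppose that $\Delta_K(\theta)\ge\Delta>0$. Then*

$$\|\theta\|_1\le B:=\frac{144\log^3(2n)}{\rho\Delta}.$$

*Moreover, let $0<\eta\le1$ and $Q=\lceil 8B^2\eta^{-2}\log(4n^2)\rceil$. There is a vector $\theta'$, equal to $B/Q$ times a sum of at most $Q$ coordinate vectors, at which the eigengap and the gap of $\mathcal C^*$ are within $O(K\eta)$ of their values at $\theta$.*

For fixed $K,\rho,\Delta,\eta$ there are $(F+1)^{O(\log^7n)}$ candidates $\theta'$. Trying them all minimizes the gap subject to $\Delta_K\ge\Delta$, up to $O(K\eta)$ in both the objective and the constraint. Thus Theorem 1 cannot hold on $\rho$-spread data, with $\rho$ fixed, unless NP has quasi-polynomial algorithms.

## 5. The hard data sets

Let $G$ be a graph with $N$ vertices, maximum degree at most $d$, and independence number $\mathrm{ind}(G)$.

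### 5.1 The Block

The *block* $X$ is a data set made of $2N$ groups of $2^{d+1}$ points each. Every vertex $u$ has an *anchor* group and a *check* group. There are $3N$ attributes, of two kinds.

- Every group has a *tag* attribute, equal to 1 on that group and 0 elsewhere.
- Every vertex $u$ has a *sign* attribute $z_u$. On the check group of $u$, the sign attributes of $u$ and its neighbors run through all $\pm1$ patterns equally often. All other values of sign attributes are 0.

Let $\iota$ be the involution of $X$ that negates all sign attributes. It preserves every feature. Define $\phi=z_u$ on the check group of $u$, and $\phi=0$ on the anchors. Then $\phi\circ\iota=-\phi$. For given weights on the block, put

$$h=\mathcal S(\phi)/\mathcal S(1),\qquad \sigma=\lambda_2 .$$

The number $h$ measures how well the similarity detects $\phi$. A weight on $z_u$ reveals $\phi$ on the check group of $u$, but adds noise on the check groups of its neighbors. For this reason, a large $h$ requires a large independent set.

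### 5.2 The Array

Take an array of *cells* with $M$ rows and $r$ columns. Each cell holds a copy of $X$ with its own attributes. For $y\in X^{M\times r}$ with rows $y_j$, let $\Phi(y_j)=\prod_{i=1}^r\phi(y_{ji})$.

For each $t=\pm1$, target cluster $t$ contains $\prod_j\big(r+t\Phi(y_j)\big)$ copies of $y$. The label $t$ is not an attribute. Put $\beta=1/r$. Relative to the uniform distribution on $X^{M\times r}$, cluster $t$ has density

$$W_t(y)=\prod_{j=1}^M\big(1+\beta t\,\Phi(y_j)\big),$$

and the whole data set has density $W=(W_++W_-)/2$. The two clusters have equal sizes.

Let $\tau_i$ apply $\iota$ to all cells of column $i$ and negate $t$. These $r$ maps are commuting involutions of the data set. Each preserves all features and exchanges the two clusters.

Every row casts a weak vote for $t$, whose strength is proportional to the product of the values $h$ of its cells. If these values are large, the votes together separate the clusters. If they are small, we will show that each leading eigenvector changes sign under only a few of the $\tau_i$. Some $\tau_i$ then fixes all the leading eigenvectors.

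## 6. Discussion and conclusions

Unless P = NP, local search for the regularized criterion cannot be replaced by an efficient method that is guaranteed to beat chance. This remains true when the best weights give an almost maximal eigengap and almost uniform volumes. By Theorem 1, using any fixed number of additional eigenvectors does not help. On spread data the eigengap constraint does help computationally, because it acts as an $\ell_1$ constraint.

The lower bound is a worst case statement, and it agrees with the success of gradient descent on benchmark data. The reduction is polynomial, but its degree is very large. It uses many attributes, and it uses repeated points, including copies with different labels. It concerns learners that output one weight per attribute. We have not treated full Mahalanobis metrics, values of $K$ that are not powers of two, or instances whose best gap is exactly zero. We also do not know whether spread data admit a polynomial time algorithm.

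## Proof of Theorem 1

We reduce from the following problem.

**Theorem 4** (Alon et al., 1995) *For every $R>1$ there is a $d$ such that, given a graph $G$ of maximum degree at most $d$ and an integer $s$, it is NP-hard to distinguish $\mathrm{ind}(G)\ge s$ from $\mathrm{ind}(G)\le s/R$.*

Set $\Lambda=\lceil16K^2/\varepsilon\rceil$ and $R=20\Lambda$. Since $\mathrm{ind}(G)\ge N/(d+1)$, we may assume that $N/(d+1)\le s\le N$. We may also assume that $N$ is large, and $o(1)$ refers to $N\to\infty$. Put

$$\gamma=\frac{s}{5\Lambda N},\qquad \delta=\frac\gamma2\ \ge\ \delta_0:=\frac1{10\Lambda(d+1)} .$$

Choose a constant integer $r>21m$ with $8\Lambda^3r2^{-r}\le\delta_0^{m+1}$, and let $M=\lceil\Lambda r^2\gamma^{-r}\rceil$. Then $\Lambda\le M\beta^2\gamma^r\le2\Lambda$, and hence

$$\xi:=M\beta^2\delta^{r-m-1}\le\frac1{4r\Lambda^2}. \tag{1}$$

Both $r$ and $M$ are bounded by constants, so the array can be built in polynomial time. We analyze the block, then the array, and finally pass from 2 to $K$ clusters.

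For weights on the block, let $\theta_u$ be the weight of $z_u$, and define

$$q_u=\tfrac12\big(1-e^{-2^p\theta_u}\big),\qquad \psi=\sum_uq_u\prod_{u'\sim u}(1-q_{u'}).$$

**Lemma 5** *(i) For all weights, $0\le h\le\sigma<1$, $h\le\psi/N$, and $\psi\le\mathrm{ind}(G)$.*

*(ii) If $\mathrm{ind}(G)\ge s$, there are weights with $\gamma\le h\le2\gamma$ and $\sigma\le2/\Lambda$, for which all volumes agree up to a factor $1+o(1)$.*

**Proof** (i) The function $\phi$ is odd, so it is $\mathcal D$-orthogonal to the constants. Therefore $0\le\mathcal S(\phi)\le\sigma\mathcal D(\phi)\le\sigma\mathcal S(1)$.

Condition on $y$ and $y'$ lying in the check groups of $u$ and $u'$. The attributes are then independent, so the expectation of $S(y,y')\phi(y)\phi(y')$ factors over attributes. If $u\ne u'$, the factor of $z_u$ is zero, because negating both $z_u(y)$ and $z_u(y')$ changes its sign. If $u=u'$, the factor of $z_u$ is $q_u$, and each neighbor $u''$ contributes $1-q_{u''}$. Thus

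$$\mathcal S(\phi)=\psi/(2N)^2. \tag{2}$$

Pairs within anchor groups give $\mathcal S(1)\ge N/(2N)^2$, so $h\le\psi/N$.

Now select each vertex $u$ independently with probability $q_u$. The selected vertices with no selected neighbor form an independent set, whose expected size is $\psi$.

(ii) Let $U$ be an independent set of size $s$. Set $\theta_u=1$ on $U$ and $\theta_u=0$ elsewhere. Then $0.43s\le\psi\le0.5s$.

For a group $\Gamma$, let $\kappa_\Gamma\in(0,1]$ be the average similarity of a point of $\Gamma$ to the points of $\Gamma$. It depends neither on the point nor on the tag weights. Define

$$a_\Gamma=(\Lambda-\kappa_\Gamma)\Big(\sum_{\Gamma'}(\Lambda-\kappa_{\Gamma'})\Big)^{-1/2}=O(N^{-1/2}).$$

The sum $\sum_f\theta_f|y_f|$ is constant on $\Gamma$, and the sign attributes contribute at most $d+1$ to it. For large $N$ we can therefore choose a non-negative tag weight that makes this sum equal to $-\log a_\Gamma$.

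Points of $\Gamma$ and $\Gamma'$ with disjoint supports have similarity exactly $a_\Gamma a_{\Gamma'}$. The support of $\Gamma$ meets those of at most $d^2$ other groups. For these, the tags alone make the similarity $O(1/N)$. Hence

$$S=aa^T+S^{\rm in}+S^{\rm err},$$

where $a$ equals $a_\Gamma$ on $\Gamma$, $S^{\rm in}$ is the restriction of $S$ to pairs in the same group, and the absolute row sums of $S^{\rm err}$ are $O(1/N)$.

On $\Gamma$, the first two matrices have row sums $2^{d+1}(\Lambda-\kappa_\Gamma)$ and $2^{d+1}\kappa_\Gamma$. So every volume is $2^{d+1}\Lambda(1+o(1))$. On the hyperplane $a^Tg=0$ we have $g^TSg\le2^{d+1}(1+o(1))\,g^Tg$, which gives $\sigma\le(1+o(1))/\Lambda$. Finally, (2) gives $h=(1+o(1))\psi/(2\Lambda N)\in[\gamma,2\gamma]$. ■

We turn to the array. Cell $c$ has a similarity $S_c$ and values $h_c,\sigma_c$. We rescale each $S_c$ to have mean 1 on $X\times X$, which does not change $P$. Then

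$$\mathbb E\,S_c(y,y')=1,\qquad \mathbb E\,S_c(y,y')\phi(y)=0,\qquad \mathbb E\,S_c(y,y')\phi(y)\phi(y')=h_c. \tag{3}$$

By (3), the average similarity within a cluster is $Z_+$, and between the clusters it is $Z_-$, where

$$Z_\pm=\prod_{j=1}^M\Big(1\pm\beta^2\prod_{i=1}^rh_{ji}\Big),\qquad \mathit{MNCut}(\mathcal C^*)=\frac{2Z_-}{Z_++Z_-}. \tag{4}$$

For a single row, let $\mathcal S_0,\mathcal D_0,\mathcal E_0$ be the forms of the uniform data set $X^r$. Let $\mathcal S_w,\mathcal D_w,\mathcal E_w$ be the forms of $X^r$ with density $w=1+\beta t\Phi$. Cluster $t$ is the product of $M$ such weighted rows. We denote its own forms by $\mathcal S^t,\mathcal D^t,\mathcal E^t$.

**Lemma 6** *Give every cell the weights of Lemma 5(ii). Then the array has $\mathit{MNCut}(\mathcal C^*)\le1/\Lambda$, $\lambda_2\ge1-1/\Lambda$ and $\lambda_3\le8/\Lambda$. Moreover, $\pi$ is within $1/\Lambda$ of uniform.*

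**Proof** By (4), $\mathit{MNCut}\le2\exp(-2M\beta^2\gamma^r)\le2e^{-2\Lambda}\le1/\Lambda$. The bound on $\lambda_2$ follows because the gap is non-negative.

In one row, if $wg$ is $\mathcal D_0$-orthogonal to the constants, then

$$\mathcal S_w(g)=\mathcal S_0(wg)\le\sigma\mathcal D_0(wg)\le\sigma\frac{1+\beta}{1-\beta}\mathcal D_w(g)\le2\sigma\mathcal D_w(g).$$

So each weighted row, and hence each cluster taken alone, has second eigenvalue at most $2\sigma$.

Split a vector $g$ into its restrictions $g_+,g_-$ to the clusters. Since $S$ is positive semidefinite, $g^TSg\le2(g_+^TSg_++g_-^TSg_-)$. On a subspace of codimension 2 this is at most $4\sigma\,g^TDg$. Thus $\lambda_3\le8/\Lambda$.

For the volumes, define in one cell $e(y)=\mathbb E_{y'}S_c(y,y')=1+o(1)$ and $\hat\phi(y)=\mathbb E_{y'}S_c(y,y')\phi(y')$. In terms of the walk and the forms of that cell, $\hat\phi=e\cdot P\phi$, and so

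$$\mathbb E\,\hat\phi^2\le2\mathcal D(P\phi)\le2\sigma h\le\delta .$$

The average similarity of a point $(t,y)$ to its own cluster is $\prod_jY_j$, where

$$Y_j=\prod_ie(y_{ji})+\beta t\prod_i\hat\phi(y_{ji}).$$

Given $t$, the $Y_j$ are independent with mean $1+\beta^2h^r\ge1$. Since $w\le2$, their variances are at most $\mathbb E(Y_j-1)^2\le4\beta^2\delta^r+o(1)$. The variance of $\prod_jY_j$, divided by its squared mean, is therefore at most $e^{4\xi+o(1)}-1\le\Lambda^{-2}$.

By Cauchy–Schwarz, the distribution on points proportional to $\prod_jY_j$ is within $1/(2\Lambda)$ of uniform. Finally, $\pi$ is a mixture that gives this distribution weight $1-\mathit{MNCut}/2$. ■

In the next three lemmas, the weights are arbitrary except that **$h_c\le\delta$ for every cell $c$**. Let $I$ be a set of $m$ cells with the largest values of $\sigma_c$, and put

$$\sigma_*=\min_{c\in I}\sigma_c,\qquad \omega=\frac{\sigma_*}{1-\sigma_*}.$$

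Every cell outside $I$ has $h_c\le\sigma_c\le\sigma_*$. The first lemma says that the cells of $I$ already produce $m$ eigenvalues comparable to $\sigma_*$.

**Lemma 7** *Every eigenvalue $\lambda\ge\lambda_{m+1}$ of the array satisfies $\omega(1-\lambda)\le2\lambda$ and $\sigma_*\le2\lambda$.*

**Proof** We have $W=\sum_J\beta^{|J|}\prod_{j\in J}\Phi(y_j)$, where $J$ ranges over the sets of rows of even size. Average $S(y,y')W(y)W(y')$ over the cells outside $I$. Every row has at least $r-m$ such cells, so by (3) the terms with $J\ne J'$ vanish. What remains is

$$S_I(y,y')\Big[1+\sum_{J\ne\emptyset}c_J\,u_J(y)u_J(y')\Big].$$

Here $S_I=\prod_{c\in I}S_c$, $|u_J|\le1$, and $0\le c_J\le(\beta^2\delta^{r-m})^{|J|}$. In particular $\sum_{J\neq\emptyset} c_J\le e^\xi-1\le1$.

Let $\mathcal S_I,\mathcal E_I$ be the forms of the uniform product of the cells in $I$, and let $g$ depend only on these cells. Then

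$$\mathcal S(g)=\mathcal S_I(g)+\sum_{J\neq\emptyset}c_J\,\mathcal S_I(u_Jg)\ge\mathcal S_I(g),\qquad \mathcal E(g)\le2\mathcal E_I(g).$$

The constants and the second eigenvectors of the cells in $I$ span a space of dimension $m+1$. On this space $\mathcal S_I\ge\omega\mathcal E_I$, so $2\mathcal S\ge\omega\mathcal E$. The Courant–Fischer theorem gives the first inequality. Rearranged, it reads $\sigma_*(1+\lambda)\le2\lambda$, which gives the second. ■

Write $S_c=E_c+O_c$, where $O_c(y,y')=\frac12\big(S_c(y,y')-S_c(y,\iota y')\big)$. The kernels $E_c$ and $O_c$ act as $S_c$ on the even and odd parts of a function respectively, so both are positive semidefinite. Define

$$T=\sum_{c\notin I}O_c\prod_{c'\ne c}S_{c'},\qquad \mathcal T(g)=\mathbb E\,T(y,y')g(y)g(y'),$$

with $y,y'$ uniform on $X^{M\times r}$. This positive semidefinite form weights each component of $g$ by the number of cells outside $I$ in which it is odd.

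**Lemma 8** *For $t=\pm1$ and every function $g$ on $X^{M\times r}$,*

$$\mathcal T(W_tg)\le4\omega\,\mathcal E^t(g)+\sigma_*\mathcal D^t(g).$$

**Proof** We first treat one row. Let $\mathcal T_0$ be defined like $\mathcal T$, using only the cells of that row, and let $g$ be a function of the row.

In each cell choose an orthonormal eigenbasis that contains the constant and consists of even and odd functions. The products of these functions diagonalize $\mathcal S_0$, $\mathcal D_0$ and $\mathcal T_0$.

Consider a product with eigenvalue $\mu$ and with $\ell$ odd factors outside $I$. It has $\mu\le\sigma_*^\ell$, and $\mathcal T_0$ takes the value $\ell\mu$ on it. Also

$$\ell\mu\le\sigma_*+\dots+\sigma_*^\ell=\omega(1-\sigma_*^\ell)\le\omega(1-\mu).$$

Therefore

$$\mathcal T_0\le\omega\,\mathcal E_0\qquad\text{and}\qquad\mathcal T_0\le r\sigma_*\mathcal D_0. \tag{5}$$

Write $g=\bar g+\tilde g$, where $\bar g$ is the $\mathcal D_0$-projection of $g$ on the functions of the row's cells in $I$. Every basis function that occurs in $\tilde g$ has eigenvalue at most $\sigma_*$, so $\mathcal D_0(\tilde g)\le\mathcal E_0(g)/(1-\sigma_*)$. By (5) and $|\Phi|\le1$,

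$$\mathcal T_0(\Phi\tilde g)\le r\sigma_*\mathcal D_0(\tilde g)\le r\omega\,\mathcal E_0(g). \tag{6}$$

The function $\Phi\bar g$ has the factor $\phi$ in each cell outside $I$. In each of the at most $r$ terms of $\mathcal T_0(\Phi\bar g)$, such a cell contributes $h_c\le\min\{\delta,\sigma_*\}$. The cells in $I$ together contribute at most $\mathcal D_0(\bar g)$. Hence

$$\mathcal T_0(\Phi\bar g)\le r\sigma_*\delta^{r-m-1}\mathcal D_0(g). \tag{7}$$

Now $wg=g+\beta t\Phi\tilde g+\beta t\Phi\bar g$. By Cauchy–Schwarz and (5)–(7),

$$\mathcal T_0(wg)\le3(1+\beta^2r)\,\omega\,\mathcal E_0(g)+3\beta^2r\sigma_*\delta^{r-m-1}\mathcal D_0(g).$$

We have $\mathcal E_w\ge(1-\beta)^2\mathcal E_0$ and $\mathcal D_w\ge(1-\beta)^2\mathcal D_0$. Using $\beta=1/r<1/20$ and (1), we obtain

$$\mathcal T_0(wg)\le4\omega\,\mathcal E_w(g)+\frac{\sigma_*}M\,\mathcal D_w(g). \tag{8}$$

We now combine the rows. The form $g\mapsto\mathcal T(W_tg)$ is a sum of $M$ terms. Term $j$ is the tensor product of the left side of (8) for row $j$ with the forms $\mathcal S_w$ of the other rows. Tensoring with positive semidefinite forms preserves (8).

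The resulting upper bound is diagonal in the product eigenbasis of cluster $t$. On a basis function with row eigenvalues $\mu_1,\dots,\mu_M\in[0,1]$, its value is

$$\sum_j\Big(4\omega(1-\mu_j)+\frac{\sigma_*}M\Big)\prod_{j'\ne j}\mu_{j'}\ \le\ 4\omega\Big(1-\prod_j\mu_j\Big)+\sigma_* .$$

The inequality holds because, in independent trials with success probabilities $\mu_j$, exactly one failure is no more likely than at least one. The right side is the value of $4\omega\mathcal E^t+\sigma_*\mathcal D^t$ on the same basis function. ■

**Lemma 9** *Some $\tau_i$ fixes every eigenvector of the array with eigenvalue greater than $\lambda_{m+1}$. Also, $\mathit{MNCut}(\mathcal C^*)\ge1-1/\Lambda$.*

**Proof** These eigenvectors span a space of dimension at most $m$. The $\tau_i$ commute with each other and with $P$. So the space has a basis of eigenvectors, each of which is even or odd under each $\tau_i$.

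Let $v$ be a basis vector, with eigenvalue $\lambda$ and $\mathcal D(v)=1$. Since $\lambda>0$ and $v=Pv/\lambda$, the value of $v$ at a point depends only on $y$. Call a column *free* if it contains no cell of $I$. Let $b$ be the number of free columns in which $v$ is odd.

For a set $A$ of cells, let $S^A=\prod_{c\in A}O_c\prod_{c\notin A}E_c$. These kernels are positive semidefinite, and

$$S=\sum_AS^A,\qquad T=\sum_A|A\setminus I|\,S^A .$$

The density $W$ is even in every column, so $Wv$ is odd in the same $b$ free columns as $v$. The form of $S^A$ vanishes on $Wv$ unless $A$ has an odd number of cells in each of these columns. In that case $|A\setminus I|\ge b$. It follows that

$$\mathcal T(Wv)\ge b\,\mathcal S(v)=b\lambda .$$

Dropping the pairs that lie in different clusters gives $\mathcal E\ge\frac14\sum_t\mathcal E^t$ and $\mathcal D\ge\frac14\sum_t\mathcal D^t$. By convexity of $\mathcal T$, then Lemma 8, then Lemma 7,

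$$b\lambda\le\tfrac12\sum_t\mathcal T(W_tv)\le8\omega(1-\lambda)+2\sigma_*\le20\lambda .$$

So $b\le20$. There are at least $r-m>20m$ free columns and at most $m$ basis vectors. Hence all basis vectors are even in some column.

Finally, (4) and (1) give $\mathit{MNCut}\ge Z_-/Z_+\ge1-2M\beta^2\delta^r\ge1-1/\Lambda$. ■

**Completion of the proof.** Let $K=2^L$. The training set is the product of $L$ copies of the array, and its target clusters are indexed by $\{\pm1\}^L$. The quantity $K-\mathit{MNCut}(\mathcal C^*)$ is the product of the quantities $2-\mathit{MNCut}$ of the copies.

Suppose that $\mathrm{ind}(G)\ge s$, and use Lemma 6 in every copy. Then $\mathit{MNCut}\le KL/(2\Lambda)$, $\lambda_K\ge1-L/\Lambda$ and $\lambda_{K+1}\le8/\Lambda$. Also, $\pi$ is within $L/\Lambda$ of uniform. By the choice of $\Lambda$, these weights are $\varepsilon$-ideal.

Next, take any $\theta$ with $h_c\le\delta$ in all cells of all copies. The eigenvalue $\lambda_{m+1}$ of the product is at least that of each copy. An eigenvector with eigenvalue $\lambda>\lambda_{m+1}$ is a combination of products of eigenvectors of the copies, each with eigenvalue at least $\lambda$. It is therefore fixed by the $L$ involutions that Lemma 9 supplies. These generate a group that is transitive on the target clusters, so $\theta$ is $m$-blind. Moreover, $\mathit{MNCut}\ge K-(1+1/\Lambda)^L\ge K-1-\varepsilon$.

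If $\mathrm{ind}(G)\le s/R$, Lemma 5(i) gives $h_c\le\gamma/4\le\delta$ for every cell and every $\theta$. So the training set is a No instance. ■

## Proof of Corollary 2

We first show that an $m$-blind $\theta$ has none of the properties (a)–(c). This is immediate if $\Delta_K=0$. Otherwise, the group fixes $v^1,\dots,v^K$ and the volumes.

Each part of a rounding is then invariant under the group, so it meets all target clusters in equally many points. Every matching classifies exactly $n/K$ points correctly, and (a) fails.

The target clusters have equal volumes, and an invariant vector has the same $\pi$-mean on each. So $v^1,\dots,v^K$ are orthogonal to the $(K-1)$-dimensional space of mean-zero vectors that are constant on target clusters. The trace of $P$ compressed to this space is $K-1-\mathit{MNCut}(\mathcal C^*)$, and it is at most $(K-1)\lambda_{K+1}$. Thus $\mathit{gap}\ge(K-1)\Delta_K$, and (b) fails.

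It follows that $J_\alpha\ge(K-1)\Delta_K-\alpha\Delta_K^2$. The right side is concave in $\Delta_K\in[0,1]$, so it is at least $\min\{0,K-1-\alpha\}$, and (c) fails.

Now run the supposed algorithm on the constructed training set, stopping it at its time bound. If $\mathrm{ind}(G)\ge s$, its output has one of the properties (a)–(d). By the completion of the proof above, some cell has $h_c>\delta$, and hence $\psi>\gamma N/2$. If $\mathrm{ind}(G)\le s/R$, every cell has $\psi\le\gamma N/4$, whatever the output. Evaluating $\psi$ in each cell to within $\gamma N/10$ takes polynomial time and decides the problem of Theorem 4. ■

## Proof of Proposition 3

For $p\in\{1,2\}$, the quantity $\varrho_{ij}=(\theta^Tx_{ij})^{1/2}$ is a pseudometric. Since $D_i\ge1$, we have $\varrho_{ij}^2\le-\log P_{ij}$. The entropy of a row of $P$ is at most $\log n$, so $\sum_jP_{ij}\varrho_{ij}^2\le\log n$.

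Let $\zeta^2=9\log(2n)/\Delta$, and write $\|g\|^2=\sum_iD_ig_i^2$. For a point $o$, put $e_i=\exp(-\varrho_{io}/\zeta)$ and $g_i=\max\{e_i-\frac1{2n},0\}$. The function $g$ is supported in the open ball of radius $H=\zeta\log(2n)$ around $o$. From $|g_i-g_j|\le\max\{e_i,e_j\}\varrho_{ij}/\zeta$ we get

$$\tfrac12\sum_{i,j}S_{ij}(g_i-g_j)^2\le\zeta^{-2}\log n\,\|e\|^2 .$$

Also $\|e-g\|\le\frac12\le\frac12\|e\|$. Hence $\mathcal E(g)/\mathcal D(g)\le4\zeta^{-2}\log n<\Delta/2$.

If $K+1$ non-zero functions have disjoint supports, then $1-\lambda_{K+1}$ is at most twice their largest ratio $\mathcal E/\mathcal D$ (Lee et al., 2014, Lemma 2.1). Since $1-\lambda_{K+1}\ge\Delta$, there cannot be $K+1$ points at mutual distances at least $2H$. The data can therefore be split into at most $K$ parts of diameter at most $4H$. Summing $\theta^Tx_{ij}$ over pairs in the same part gives $\rho n^2\|\theta\|_1\le16H^2n^2$, which is the first claim.

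The second claim uses the sampling argument of Althöfer (1994). Make $Q$ independent draws, each of which selects attribute $f$ with probability $\theta_f/B$ and selects nothing with the remaining probability. Let each selection add $B/Q$ to the corresponding entry of $\theta'$.

The features lie in $[0,4]$. By Hoeffding's inequality, for each pair $i,j$,

$$\Pr\big[\,|(\theta'-\theta)^Tx_{ij}|>\eta\,\big]\le2e^{-Q\eta^2/(8B^2)}\le\frac1{2n^2}.$$

So some outcome changes every similarity by a factor in $[e^{-\eta},e^\eta]$. It then changes $\mathit{MNCut}(\mathcal C^*)$ and every $1-\lambda_k$ by a factor in $[e^{-2\eta},e^{2\eta}]$. The gap and the eigengap therefore change by $O(K\eta)$. ■
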